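\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\FPT}{\ensuremath{\mathsf{FPT}}}
\newcommand{\Wone}{\ensuremath{\mathsf{W[1]}}}
\newcommand{\MinNN}[1]{\ensuremath{#1}-\texttt{MinNN}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\len}{len}

\title{Exact Reduction of Nearest Neighbor Training Sets in the Plane\\ Is Hard to Approximate Unless $\FPT=\Wone$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{reduced training set} of a set $P$ of $n$ labelled points is a subset that gives every point of space the same nearest neighbor classification as $P$. Rohrer and Weber showed that a smallest one can be found efficiently on the line and for points in general position, and that the problem is \NP-hard in the plane. This leaves open whether nearly optimal reduction is possible. We show that, unless $\FPT=\Wone$, no polynomial-time algorithm approximates the planar problem within a factor of $n^{1/(\alpha(n)\log\log n)}$, for any computable, nondecreasing and unbounded function $\alpha$. This excludes an approximation scheme, every constant or polylogarithmic factor, and every factor $2^{(\log n)^{1-\varepsilon}}$. Under the Exponential Time Hypothesis, no constant factor can be achieved even in time $n^{o(\sqrt{\log n/\log\log n})}$. Both results hold for two labels, for integer coordinates bounded by a polynomial in $n$, and in every fixed dimension $d\ge2$.
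\end{abstract}

\section{Introduction}
A nearest neighbor classifier stores a set $P\subset\R^d$ of labelled points and answers a query with the label of the closest stored point. Both its memory and its query time depend on the number of stored points. One would therefore like to discard as much of $P$ as possible without changing any answer.

The usual method keeps the \emph{relevant} points, those whose individual removal changes some answer. They can be computed efficiently~\cite{clarkson,eppstein,flores}. Rohrer and Weber~\cite{rw} asked for a smallest subset that preserves all answers. They proved that the relevant points form such a subset when $P$ is in general position. For arbitrary inputs they gave a polynomial-time algorithm for $d=1$ and proved \NP-completeness for every fixed $d\geq 2$.

Degenerate inputs arise as soon as data is rounded to a grid, and there the relevant points can be far from optimal. For example, if the points $(i,1)$ are red and the points $(i,-1)$ are blue for $i=1,\dots,n/2$, then all $n$ points are relevant, while two suffice. In such a situation it would be good enough to come close to the optimum. The known hardness proof does not stand in the way of this, since its instances save only one point per satisfied clause. There is also reason for optimism. The problem is governed by a planar graph, the Voronoi diagram of the solution, and related covering problems in the plane have approximation schemes for this reason~\cite{mr}.

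We show that, under a standard assumption from parameterized complexity, no efficient algorithm comes close to the optimum, even in the plane.

\subsection{Definitions}
We follow~\cite{rw}, but only need two labels, \emph{red} and \emph{blue}. Distances are Euclidean, $\log$ is the binary logarithm, and $[N]=\{1,\dots,N\}$.

\begin{definition}
A nonempty finite labelled set $Q\subset\R^d$ \emph{induces} the classification $f_Q$, where $f_Q(u)$ is the set of labels of the nearest neighbors of $u\in\R^d$ in $Q$. A \emph{reduced training set} of $P$ is a subset $Q\subseteq P$ with $f_Q=f_P$. The minimum size of such a subset is $\opt(P)$.
\end{definition}

\begin{definition}
An algorithm \emph{approximates} \MinNN{d} \emph{within} $\rho(n)$ if, given $n$ labelled points $P\subset \R^d$, it returns a reduced training set of size at most $\rho(n)\cdot\opt(P)$.
\end{definition}

We use two assumptions. If $\FPT\neq\Wone$, then no algorithm decides whether an $N$-vertex graph has a clique of size $k$ in time $F(k)N^{O(1)}$ with $F$ computable~\cite{df}. If the Exponential Time Hypothesis (ETH) holds, then no algorithm decides whether a $q$-vertex graph is $3$-colorable in time $2^{o(q)}$~\cite{ipz}.

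\subsection{Results}
Our main result excludes an almost polynomial approximation factor.

\begin{theorem}\label{thm:main}
Let $d\geq2$ be fixed, and let $\alpha:\mathbb N\to\mathbb N_{\geq1}$ be computable, nondecreasing and unbounded. Unless $\FPT=\Wone$, no polynomial-time algorithm approximates \MinNN{d} within
\[ n^{1/(\alpha(n)\log\log n)}. \]
This holds even for two labels and integer coordinates bounded by a polynomial in $n$.
\end{theorem}

Under ETH, the same reduction gives a quasi-polynomial lower bound on the time needed for a constant factor.

\begin{theorem}\label{thm:eth}
Let $d\geq 2$ and $\rho\geq1$ be fixed. Assuming ETH, no algorithm approximates \MinNN{d} within $\rho$ in time $n^{o(\sqrt{\log n/\log\log n})}$. This holds under the same restrictions on the input.
\end{theorem}

The proofs only use the size of the returned set, so both theorems also apply to estimating $\opt(P)$.

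\subsection{Discussion}
Together with~\cite{rw}, Theorem~\ref{thm:main} shows how sharply the tractable cases end. On the line, or in general position, the optimum can be found exactly. On a planar grid of polynomial size, and assuming $\FPT\ne\Wone$, every efficient lossless method sometimes keeps more than $2^{(\log n)^{0.99}}$ times as many points as necessary.

Two questions remain open. Our assumptions are stronger than $\mathsf P\neq\NP$, and we do not show that approximation in the plane is \NP-hard. In particular, the theorems leave room for an approximation scheme running in quasi-polynomial time. We also give no matching algorithm, and do not know whether a factor $n^\varepsilon$ is achievable in the plane in polynomial time for every $\varepsilon>0$.

\subsection{Related Work}
Output-sensitive algorithms for the relevant points are due to Clarkson~\cite{clarkson}, Bremner et al.~\cite{bremner}, Eppstein~\cite{eppstein} and Flores-Velazco~\cite{flores}. For the minimization problem in the plane, we know of no earlier hardness result beyond the \NP-completeness in~\cite{rw}.

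More is known about \emph{consistent subsets}~\cite{hart}, which only have to classify the points of $P$ correctly. In the plane, finding a smallest one is \NP-hard~\cite{wilfong} and \Wone-hard in the size $s$ of the solution~\cite{bbc}, and it can be done in time $n^{O(\sqrt s)}$~\cite{biniaz}. Hardness of approximation in more general metric spaces was shown by Gottlieb, Kontorovich and Nisnevitch~\cite{gkn} and by Flores-Velazco and Mount~\cite{fm}. See Ganian, Vasilakis and Wietheger~\cite{gvw} for recent fine-grained results. Reductions for consistent subsets are free to move the decision boundary, so they do not apply to our problem.

If the new training set may consist of arbitrary points, one obtains the \emph{Voronoi cover} problem. Heath and Kasif~\cite{hk} proved that it is \NP-hard, and Bishop~\cite{bishop} showed that every planar straight-line graph has a cover of polynomial size. Like the reductions in~\cite{hk,rw}, ours transmits information along chains of points that are mirror images of each other in the decision boundary.

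\subsection{Proof Techniques}
Large gaps are often created by attaching a heavy penalty to inconsistent choices. This is impossible here, because the union of two reduced training sets is again a reduced training set. Keeping two states of a gadget thus never costs more than the two states together.

Instead, we create a small gap and amplify it by substituting the instance into itself. The cost of our basic instance is carried by special objects called \emph{leaves}. Replacing each leaf by a copy of the instance, to depth $t$, raises the gap to the power $t$. It also raises the number of leaves to the power $t$. Self-improvement of this kind is classical~\cite{kmr,abmp}, and was used in a parameterized setting by Alekhnovich and Razborov~\cite{ar}.

We encode a $k$-clique in an $N$-vertex graph by $O(k^2)$ variables on a grid, as in Marx's grid tiling reductions~\cite{marx}. If there is no clique, some variable must take two values, which gives a gap of $1+\Omega(1/k^2)$. A useful depth $t$ is then at least of order $k^2$. With one leaf for each value of each variable, the final instance would have size $N^{\Omega(k^2)}$, and nothing would follow.

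The main new ingredient is a gadget, the \emph{meter}, that has only $O(\log N)$ leaves and still charges a constant factor more for two values than for one. A value selects leaves according to its word in an error-correcting code. Codes are a known source of gaps in parameterized reductions~\cite{klm}. The difficulty is to wire them in the plane, where the request of one value for a leaf must cross the wires of other values, and is lost if one of these is in use. We place the leaves for the bit $0$ on the left and those for the bit $1$ on the right. Then the leftward requests of the leftmost value in use survive, as do the rightward requests of the rightmost one. A separate chain of small gadgets ensures that the lost requests never lead to a saving.

All of this is carried out for an intermediate problem on vertical and horizontal segments, which we translate into a labelled point set.

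\subsection{Paper Overview}
Section~\ref{sec:bars} introduces the intermediate problem and its translation. Section~\ref{sec:gap} constructs the meter and the small gap. Section~\ref{sec:hard} amplifies the gap and proves Theorems~\ref{thm:main} and~\ref{thm:eth}.

\section{Bar Systems}\label{sec:bars}

\begin{definition}
A \emph{bar system} $S$ consists of finitely many pairwise disjoint vertical segments, the \emph{bars}, and finitely many directed horizontal segments, the \emph{rays}. Each ray starts on a bar, its \emph{owner}, and meets at least one other bar. These other bars are its \emph{targets}. A ray contains no endpoint of a bar and does not end on a bar. One bar is the \emph{root}, and everything outside the root lies strictly to the right of the line through it.

A set $C$ of bars is \emph{closed} if it contains the root and every ray with its owner in $C$ has at least one target in $C$. We write $|S|$ for the total number of bars and rays.
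\end{definition}

Rays may overlap each other. Note that the set of all bars is closed.

The \emph{events} of $S$ are its rays and the endpoints of its bars. We call $S$ \emph{standard} if the bars have distinct $x$-coordinates, the events have distinct heights, and the lowest and highest events are the endpoints of the root. Every system can be made standard without changing owners or targets, by perturbing it slightly and lengthening the root. In a standard system, the \emph{length} of a bar is the number of events whose heights lie in its closed vertical range. Let $\len(S)$ be the minimum total length of a closed set. All these notions depend only on the order of the coordinates, so algorithms can replace coordinates by their ranks.

In this section we prove the following.

\begin{lemma}\label{lem:embed}
Given a standard bar system $S$ with $M$ events, one can construct in polynomial time a set $P\subset\R^2$ of red and blue points with integer coordinates bounded by $M^{O(1)}$, such that $M\le|P|\le 7M^2$ and
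\[ \len(S)\le\opt(P)\le14\len(S). \]
\end{lemma}

\subsection{The Point Set}
Move the bars, keeping their order, to the \emph{columns} $x=4,8,\dots,L-4$. This defines $L\geq 8$, and the root is in column $4$. Let each ray end at distance $2$ beyond its last target. The distance $b$ between the two ends of a ray, its \emph{reach}, then satisfies $6\le b\le L$. Put
\[ H=L^2,\qquad \delta=\frac1{2H}. \]
For $r=0,\dots,2M-2$, \emph{row} $r$ is the line $y=2Hr$. The line halfway between two consecutive rows is a \emph{midline}. Move the events, keeping their order, to the even rows. Each even row has exactly one event, and the odd rows have none.

Let $\Gamma$ be the union of the rows, the midlines, and the boundary of the half-strip
\[ U=(3.5,\,4.5)\times(-\infty,\,-1-L/2). \]
The components of $\R^2\setminus\Gamma$ are the \emph{regions}. Color them red and blue so that adjacent regions differ. Let $f^*$ be the classification that gives each region its color and gives both labels to the points of $\Gamma$.

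The set $P$ consists of the following points, each labelled with the color of its region.

\begin{description}
\item[Guards.] The points $(0,2Hr\pm1)$ and $(L,2Hr\pm1)$, for every row $r$.

\item[Links.] Consider a bar in column $x$ that extends from row $r_0$ to row $r_1$. For $r_0\le r<r_1$ it has a \emph{link}, consisting of the two points
\[ (x_r,\,2Hr+1)\quad\text{and}\quad(x_r,\,2H(r+1)-1). \]
Here $x_r\in\{x,x+\delta^2\}$ and $x_{r_0}=x$. For $r>r_0$ we have $x_r\ne x_{r-1}$ exactly if the bar owns a ray in row $r$.

\item[Shields.] Suppose the bar in column $x$ owns a ray of reach $b$ in row $r$. Let $a$ be the smallest integer multiple of $\delta^2$ with $a\geq2\delta/b$. If the ray points to the right, the bar gets the two points $(x-a,\,2Hr\pm(1-\delta))$. If it points to the left, we use $x+a$ instead of $x-a$.

\item[Caps.] If a bar ends in row $r>0$, it gets the two points $(x',2Hr\pm\frac12)$, where $x'$ is the $x$-coordinate of its link next to that row.

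\item[Anchor.] The points $p=(4,-1)$, $z=(4,-1-L)$, $z_1=(3,-1-L)$ and $z_2=(5,-1-L)$.
\end{description}

All coordinates are integer multiples of $\delta^2=1/(4L^4)$, so scaling makes them polynomially bounded integers. For every ray we have
\begin{equation}\label{eq:a}
2\delta\le ab\le2\delta+\delta^2L\qquad\text{and}\qquad \delta^2<2\delta/L\le a\le\delta.
\end{equation}

The link points of a bar are successive mirror images in the midlines and rows, except in the rows of its own rays. In such a row, the two unmatched link points have to be hidden by other points. The shields do this on one side, and a target of the ray is needed on the other.

\subsection{Valid Subsets}
Call a nonempty set $Q\subseteq P$ \emph{valid} if no point of $\Gamma$ has a unique nearest neighbor in $Q$.

\begin{obs}\label{obs:valid}
We have $f_Q=f^*$ if and only if $Q$ is valid. A valid set has a point in every region.
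\end{obs}
\begin{proof}
If $f_Q=f^*$, every point of $\Gamma$ has nearest neighbors of both colors. Conversely, let $Q$ be valid. The open Voronoi cell of $q\in Q$ is convex and misses $\Gamma$, so it lies in the region of $q$. The closures of these cells cover the plane. Hence every region contains a point of $Q$, and $f_Q=f^*$ outside $\Gamma$. The set of points to which $f_Q$ gives a particular label is closed, and each point of $\Gamma$ lies on the boundary of a red and of a blue region. Thus $f_Q=f^*$ on $\Gamma$ as well.
\end{proof}

A point $q\in Q$ is \emph{hidden} from a line if it is not the unique nearest neighbor of any point on the line. This is the case if $Q$ contains its mirror image in the line. We need one more criterion.

\begin{obs}\label{obs:hide}
Let $q\in Q$ have distance $h'$ from a horizontal line, and let $q_1,q_2\in Q$ have distance $h$ from it. Suppose that the $x$-coordinates of $q_1$ and $q_2$ differ from that of $q$ by $-e_1<0$ and $e_2>0$. If $e_1e_2\le h'^2-h^2$, then $q$ is hidden from the line.
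\end{obs}
\begin{proof}
Take the point of the line at horizontal offset $v$ from $q$. A weighted average of its squared distances to $q_1$ and $q_2$ is
\[ \frac{e_2(v+e_1)^2+e_1(v-e_2)^2}{e_1+e_2}+h^2=v^2+e_1e_2+h^2\le v^2+h'^2. \qedhere\]
\end{proof}

For a set $C$ of bars, let $Q(C)$ consist of the guards, the anchor, and all links, shields and caps of the bars in $C$.

\begin{lemma}\label{lem:complete}
If $C$ is closed, then $Q(C)$ is valid.
\end{lemma}
\begin{proof}
The closure of $U$ is the set of points at least as close to $z$ as to each of $p,z_1,z_2$. On this set, $p$ is closer than any point outside the anchor, since such a point is one of the guards $(0,-1),(L,-1)$ or has $y\geq1$. So every point of the boundary of $U$ has $z$ and one of $p,z_1,z_2$ as nearest neighbors.

It remains to treat the rows and midlines. By convexity of the open Voronoi cells, it suffices to hide each point of $Q(C)$ from the first of these lines above it and the first one below it, where they exist.

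The guards and $p$ are hidden by their mirror images. The points $z,z_1,z_2$ are hidden from row $0$ by two guards, by Observation~\ref{obs:hide} and $L^2/4\le(L+1)^2-1$.

Cap and shield points are hidden from their row by their mirror images. A cap point is hidden from the neighboring midline by two guards, since $L^2/4\le(H-\frac12)^2-(H-1)^2$. For a shield point we use the adjacent link point of its bar, at horizontal distance at most $2\delta$, together with a guard on the opposite side. This works because $2\delta L\le(H-1+\delta)^2-(H-1)^2$.

Now let $q$ be a link point of a bar in column $x$. It is hidden from its midline by the other point of its link. Consider the row next to $q$. If the bar ends there, then $q$ is hidden by a cap point with the same $x$-coordinate, or by $p$ in the case of row $0$. If the bar passes through the row and owns no ray there, then $q$ is hidden by its mirror image.

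In the remaining case, the bar owns a ray of reach $b$ in this row. Measure horizontal offsets from $x$, with the direction of the ray being positive. The shields have offset $-a$, and $q$ has an offset $\sigma$ with $|\sigma|\le\delta^2$. For the point of the row with offset $v$, the squared distance to the shields minus the squared distance to $q$ is
\begin{equation}\label{eq:D}
D_\sigma(v)=2(a+\sigma)v+a^2+\delta^2-2\delta-\sigma^2 .
\end{equation}
By~\eqref{eq:a}, this is increasing in $v$, and
\[
D_\sigma\Bigl(\frac{b-1}2\Bigr)\le(ab-2\delta)-a+\delta^2L+2\delta^2\le(2L+2)\delta^2-\frac{2\delta}L<0 .
\]
So for $v\le(b-1)/2$ the shields are closer than $q$. Since $C$ is closed, it contains a target of the ray. This target has a link point at distance $1$ from the row, with offset between $4-\delta^2$ and $b-2+\delta^2$. That point is closer than $q$ whenever $v>(b-2)/2+\delta^2$, and in particular for all $v\geq(b-1)/2$. Hence $q$ is hidden.
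\end{proof}

Taking all bars shows that $P$ itself is valid. By Observation~\ref{obs:valid}, the reduced training sets of $P$ are therefore exactly its valid subsets.

\begin{lemma}\label{lem:sound}
Let $Q$ be valid, and let $C$ be the set of bars that have a link point in $Q$. Then $Q$ contains all link points of the bars in $C$, and $C$ is closed.
\end{lemma}
\begin{proof}
Each step applies validity at one point of $\Gamma$. Note that all points of a bar lie within $\delta$ of its column.

\emph{The two points of a link.} They are the only nearest neighbors in $P$ of their midpoint, which lies on a midline. So $Q$ contains both or neither.

\emph{Consecutive links.} Suppose that a bar passes through row $r$, and that one of its two link points $q,q'$ next to this row, say $q$, is in $Q$. We show that $q'\in Q$. Let $u$ be the projection of $q$ onto the row. If the bar owns no ray in row $r$, then $q$ and $q'$ are the only nearest neighbors of $u$ in $P$, and we are done.

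Otherwise, the only points of $P$ within distance $1$ of $u$ are $q$ and the two shield points. The shield points are strictly closer than $q$, since $(2\delta)^2+(1-\delta)^2<1$. To avoid a unique nearest neighbor of $u$, the set $Q$ must contain both of them. Let $s$ be the one on the side of $q'$, and let $u'$ be its projection onto the neighboring midline. Every point of $P$ has distance at least $H-1$ from this midline. So a point that is at least as close to $u'$ as $s$ has vertical distance at most $H-1+\delta$ from $u'$, and squared horizontal distance at most
\[ (H-1+\delta)^2-(H-1)^2<2H\delta=1. \]
The row on the other side of the midline is odd and has no shields. Hence the only such points besides $s$ are the two points of the link containing $q'$. One of them is in $Q$, and so both are.

These two steps prove the first claim.

\emph{The root.} The only point of $P$ in $U$ is $z$, so $z\in Q$ by Observation~\ref{obs:valid}. The nearest neighbors of $(4,-1-L/2)\in\Gamma$ in $P$ are $z$ and $p$, so $p\in Q$. The nearest neighbors of $(4,0)$ in $P$ are $p$ and the lowest link point of the root. Thus the root is in $C$.

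\emph{The rays.} Consider a ray of reach $b$ whose owner is in $C$, and measure offsets as in~\eqref{eq:D}. Let $u$ be the point of its row with offset $b/2$. Both link points of the owner next to this row are in $Q$. Their offsets are $0$ and $\pm\delta^2$, so one of them, $q$, is strictly closer to $u$ than the other. Its squared distance from $u$ is at most $b^2/4+1$.

The shields are farther from $u$ than $q$, because $D_0(b/2)\geq a^2+\delta^2>0$ by~\eqref{eq:a}. The points not next to this row are farther, because $2H-1>L$. All other points next to the row are guards or link points, at vertical distance $1$. Unless they belong to a target of the ray, their offsets lie outside $[-1,b+1]$, and they are farther as well. Since $q$ is not the unique nearest neighbor of $u$, some target has a link point in $Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
A bar of length $\lambda\geq2$ has $4(\lambda-1)\geq\lambda$ link points. So Lemma~\ref{lem:sound} gives $\len(S)\le\opt(P)$.

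The same bar has at most $2\lambda$ shield and cap points. Counting the anchor with the root, it thus has at most $6\lambda$ points in total. There are $8M-4$ guards, and every closed set contains the root, which has length $M$. Hence $|Q(C)|$ is at most $14$ times the total length of a closed set $C$. By Lemma~\ref{lem:complete} we get $\opt(P)\le14\len(S)$. Finally, there are at most $M/2$ bars, so $M\le|P|\le7M^2$.
\end{proof}

\section{A Small Gap with Few Leaves}\label{sec:gap}
We now consider bar systems in which some bars that own no rays are marked as \emph{leaves}. Let $\val(S)$ be the minimum number of leaves in a closed set. In this section we prove the following lemma.

\begin{lemma}\label{lem:base}
Let $G$ be a graph with $N\geq4$ vertices and at least one edge, and let $2\le k\le N$. Put
\[ K=k^2+4k(k-1),\qquad \ell=2\lceil16\ln N\rceil. \]
In time $N^{O(1)}$ one can construct a bar system $S_1$ with at least $N$ bars and exactly $2K\ell$ leaves, such that
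\begin{itemize}
\item if $G$ has a clique of size $k$, then $1\le\val(S_1)\le K\ell$, and
\item otherwise, $\val(S_1)\geq K\ell+\ell/8$.
\end{itemize}
\end{lemma}

A variable is represented by a \emph{bundle}. This is a sequence of bars with the same vertical range, called \emph{strands} and numbered from left to right. The strands are placed so close together that we can describe the position of the bundle by one $x$-coordinate.

A ray leaving a strand to the right has all later strands of the same bundle among its targets. Therefore, if a closed set contains several strands of a bundle, only the rightward rays of the rightmost one and the leftward rays of the leftmost one can force a bar outside the bundle.

\subsection{The Meter}
We first need a code. The construction is the greedy one of Gilbert~\cite{gilbert}.

\begin{obs}\label{obs:code}
In time $N^{O(1)}$ one can find words $w_1,\dots,w_{N^2}\in\{0,1\}^\ell$ such that, whenever $s\ne s'$, there are at least $\ell/8$ positions $i$ with $w_s(i)=0$ and $w_{s'}(i)=1$.
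\end{obs}
\begin{proof}
Let $h=\ell/2$. By Hoeffding's inequality, the fraction of $\{0,1\}^h$ at Hamming distance less than $h/4$ from a given word is at most $e^{-h/8}\le N^{-2}$. Going through the $2^h=N^{O(1)}$ words greedily thus yields $N^2$ words with pairwise distances at least $h/4$. Append to each word its complement. Each position in which two of the original words differ gives one position of the required kind.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=1.35,yscale=0.9]
\foreach \x in {-0.15,0,0.15} \draw[thick] (\x,-3)--(\x,0.67);
\foreach \x in {0.93,1.07} \draw[thick] (\x,0.33)--(\x,1.67);
\foreach \x in {1.93,2.07} \draw[thick] (\x,1.33)--(\x,2.67);
\foreach \x in {-1,3} \draw[line width=2pt] (\x,-1.25)--(\x,1.25);
\foreach \x in {-2,4} \draw[line width=2pt] (\x,-2.25)--(\x,2.25);
\foreach \x/\y/\z in {0/0.5/1.3, 0.93/1.45/2.3, 1.07/1.57/2.3, 0.93/1/-1.3, 1.07/1/3.3, 1.93/2/-2.3, 2.07/2/4.3, 0/-1/-1.3, 0/-2/4.3}
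 {\draw[->] (\x,\y)--(\z,\y); \node[circle,fill,inner sep=1pt] at (\x,\y) {};}
\node[below] at (0,-3) {$X_0$};
\node[below] at (1,0.33) {$X_1$};
\node[above] at (2,2.67) {$X_2$};
\node[left] at (-1,0) {$A_1$};
\node[left] at (-2,0) {$A_2$};
\node[right] at (3,0) {$B_1$};
\node[right] at (4,0) {$B_2$};
\end{tikzpicture}
\caption{The meter, drawn for $\ell=2$. Of the rays owned by $X_0$, only those of the middle strand are shown. Its word is $01$.}
\label{fig:meter}
\end{figure}

Let $X_0$ be a bundle with at most $N^2$ strands. Its \emph{meter}, shown in Figure~\ref{fig:meter}, is placed in an arbitrarily small neighborhood of its upper end. We describe it in magnified coordinates, in which $X_0$ is at $x=0$, ends at height $2/3$, and extends below height $-\ell-1$. For each $i\in[\ell]$, the meter contains
\begin{itemize}
\item a bundle $X_i$ of two strands at $x=i$, with vertical range $[i-\frac23,\,i+\frac23]$, and
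\item leaves $A_i$ at $x=-i$ and $B_i$ at $x=\ell+i$, both with vertical range $[-i-\frac14,\,i+\frac14]$.
\end{itemize}
It also contains the following rays for each $i\in[\ell]$. Each ends just beyond the bars it is sent to.
\begin{enumerate}
\item[(a)] At height $i-\frac12$, every strand of $X_{i-1}$ sends a ray to the right through both strands of $X_i$.
\item[(b)] At height $i$, the left strand of $X_i$ sends a ray to $A_i$, and the right strand sends a ray to $B_i$.
\item[(c)] At height $-i$, strand $s$ of $X_0$ sends a ray to $A_i$ if $w_s(i)=0$, and to $B_i$ if $w_s(i)=1$.
\end{enumerate}
The only bundle at height $i$ is $X_i$, the only bundle at height $-i$ is $X_0$, and the leaves $A_j,B_j$ with $j<i$ reach neither height. So the targets of each ray are the bars it is sent to and the strands of its own bundle that it passes.

\begin{lemma}\label{lem:meter}
Consider a bar system in which the bundle $X_0$ has a meter.
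\begin{enumerate}
\item[(i)] For each strand of $X_0$, there is a set of bars of the meter, with exactly $\ell$ leaves, that contains a target of every ray of the meter owned by this strand or by a bar in the set.
\item[(ii)] A closed set with at least one strand of $X_0$ contains at least $\ell$ leaves of the meter.
\item[(iii)] A closed set with at least two strands of $X_0$ contains at least $\ell+\ell/8$ leaves of the meter.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $s$ be the strand. Take $A_i$ and the left strand of $X_i$ if $w_s(i)=0$. Otherwise take $B_i$ and the right strand of $X_i$.

For (ii), let $C$ be the closed set. If $C$ meets $X_{i-1}$, then the ray (a) of its rightmost strand in $X_{i-1}$ shows that $C$ meets $X_i$. So $C$ meets every $X_i$. By (b), it contains $A_i$ or $B_i$ for every $i$.

For (iii), let $s<s'$ be the leftmost and the rightmost strand of $X_0$ in $C$. If $w_s(i)=0$, then the only possible target in $C$ of the ray (c) of $s$ is $A_i$. Likewise, $w_{s'}(i)=1$ forces $B_i\in C$. By Observation~\ref{obs:code}, $C$ contains both $A_i$ and $B_i$ for at least $\ell/8$ values of $i$. By the proof of (ii), it contains at least one of them for every other $i$.
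\end{proof}

\subsection{Encoding Cliques}
Let the vertex set of $G$ be $[N]$. For $i,j\in[k]$, we create a bundle $Z_{i,j}$, called a \emph{cell}. If $i=j$, it has one strand for each pair $(u,u)$ with $u\in[N]$. If $i\ne j$, it has one strand for each ordered pair $(u,v)$ such that $uv$ is an edge. The order of the strands is arbitrary. The cell is placed at $x=i+j$, with vertical range
\[ [\,10(i-j)-9,\;10(i-j)+9\,]. \]

We want the strands chosen in $Z_{i,j}$ and $Z_{i,j+1}$ to agree in the first coordinate, and those chosen in $Z_{i,j}$ and $Z_{i+1,j}$ to agree in the second. Let $Z=Z_{i,j}$ and $Z'$ be one of these $2k(k-1)$ pairs of cells, and let $\pi$ map each of their strands to the coordinate in question. The cell $Z'$ lies one unit to the right of $Z$, and their vertical ranges intersect in an interval $[\mu-4,\mu+4]$.

Halfway between $Z$ and $Z'$ we place two bundles of $N$ strands each, the \emph{comparators}, with vertical ranges $[\mu-3,\mu-1]$ and $[\mu+1,\mu+3]$. The first uses the function $\varphi=\pi$, and the second uses $\varphi=N+1-\pi$. At the middle height of each comparator $E$ we add the following rays.
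\begin{enumerate}
\item[(d)] Every strand $s$ of $Z$ sends a ray to the right through the strands $1,\dots,\varphi(s)$ of $E$.
\item[(e)] Every strand $s'$ of $Z'$ sends a ray to the left through the strands $N,N-1,\dots,\varphi(s')$ of $E$.
\item[(f)] Every strand of $E$ sends a ray to the right through all strands of $Z'$.
\end{enumerate}
The root is placed at $x=0$ and sends one ray, at height $0$, through all strands of $Z_{1,1}$.

There are $K$ cells and comparators in total, which we call the \emph{main bundles}. The disks of radius $1/5$ around their upper ends are disjoint, and each of these disks meets no ray and no other bundle. We place a meter in each disk. This completes $S_1$. It has $2K\ell$ leaves and $O(KN^2\ell)$ bars and rays.

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Every closed set $C$ meets every main bundle. Indeed, it meets $Z_{1,1}$ because of the ray of the root. If it meets a cell, then the rays (d) of its rightmost strand there show that it meets the comparators to the right of that cell. In the same way, the rays (f) show that it meets the next cells. In particular, $\val(S_1)\geq K\ell\geq1$ by Lemma~\ref{lem:meter}(ii).

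Suppose that $v_1,\dots,v_k$ form a clique. Take the root and the strand $(v_i,v_j)$ of each cell $Z_{i,j}$. For each comparator, $\varphi$ has the same value on the strands taken from its two cells. Take the strand of the comparator with this number. Adding the sets from Lemma~\ref{lem:meter}(i) gives a closed set with $K\ell$ leaves.

Conversely, suppose that a closed set $C$ has fewer than $K\ell+\ell/8$ leaves. By Lemma~\ref{lem:meter}(ii) and (iii), it has exactly one strand in each main bundle. Let $s$, $c$ and $s'$ be its strands in $Z$, $E$ and $Z'$. The rays (d) and (e) give $\varphi(s')\le c\le\varphi(s)$. Applying this to both comparators yields $\pi(s)=\pi(s')$. The strand of $C$ in $Z_{i,j}$ therefore has the form $(u_i,v_j)$, where $u_i$ depends only on $i$ and $v_j$ only on $j$. The cells with $i=j$ give $u_i=v_i$, and the other cells show that $v_1,\dots,v_k$ are pairwise adjacent.
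\end{proof}

\section{Hardness of Approximation}\label{sec:hard}
It remains to amplify the gap and to convert leaves into length. Both steps attach small systems to the leaves.

\begin{lemma}\label{lem:power}
Let $S_1$ be a bar system with $\Lambda\geq2$ leaves, and let $t\geq1$. There is a bar system $S_t$ with $|S_1|\le|S_t|\le|S_1|\Lambda^t$ and $\val(S_t)=\val(S_1)^t$. It can be constructed in time polynomial in $|S_1|\Lambda^t$.
\end{lemma}
\begin{proof}
We obtain $S_{t+1}$ from $S_t$. For every leaf of $S_t$, choose a small rectangle whose left side lies on the leaf and which meets no ray and no other bar. These rectangles can be chosen disjoint. Put a scaled copy of $S_1$ into each rectangle, with its root on the left side, and merge that root with the leaf. The leaves of $S_{t+1}$ are the leaves of the copies.

Old rays have only old targets, and the rays of a copy have only targets in that copy. So a closed set of $S_{t+1}$ restricts to a closed set of $S_t$, and to a closed set in the copy at each old leaf that it contains. Conversely, a closed set of $S_t$ extends to one of $S_{t+1}$ by adding any closed set in the copy at each of its leaves. Therefore $\val(S_{t+1})=\val(S_t)\val(S_1)$.

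Since $S_t$ has $\Lambda^t$ leaves, we get $|S_t|\le|S_1|(1+\Lambda+\dots+\Lambda^{t-1})\le|S_1|\Lambda^t$.
\end{proof}

\begin{lemma}\label{lem:weight}
Let $S$ be a bar system with $\val(S)\geq1$, and let $W=|S|^2$. In polynomial time one can construct a standard bar system $S'$ with at least $|S|$ and at most $5|S|^3$ events, such that
\[ W^2\val(S)\le\len(S')\le8W^2\val(S). \]
\end{lemma}
\begin{proof}
Make $S$ standard and choose a rectangle at each leaf as above. We may assume that the vertical ranges of the rectangles are disjoint and contain no event of $S$. Put $W$ new bars side by side into each rectangle. The leaf sends a ray whose only target is the first new bar, and each new bar but the last sends a ray whose only target is the next one. Let all $W$ bars span the heights of all these $W$ rays, and choose the coordinates so that the resulting system $S'$ is standard.

Each rectangle contains $3W$ events, so each new bar has length between $W$ and $3W$. In total there are at most $2|S|+3W|S|\le5W|S|$ events. Hence the old bars together have length at most $5W|S|^2=5W^2$.

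A closed set of $S'$ contains at least $\val(S)$ leaves of $S$, and all $W$ new bars at each of them. This gives the lower bound. For the upper bound, take a closed set of $S$ with $\val(S)$ leaves and add the new bars at these leaves. The result is closed and has total length at most $3W^2\val(S)+5W^2$.
\end{proof}

The next lemma summarizes the reduction.

\begin{lemma}\label{lem:reduction}
Let $G$, $N$ and $k$ be as in Lemma~\ref{lem:base}, and let $g\geq1$ be an integer. In time
\[ 2^{O(\log N+gk^2\log(k\log N))} \]
one can construct a number $T$ and a set $P\subset\R^2$ of $n\geq N$ red and blue points, with integer coordinates bounded by $n^{O(1)}$, such that $\opt(P)\le T$ if $G$ has a clique of size $k$, and $\opt(P)>2^gT$ otherwise. The implied constants are absolute.
\end{lemma}
\begin{proof}
Let $t=8K(g+7)$. Apply Lemmas~\ref{lem:base}, \ref{lem:power}, \ref{lem:weight} and~\ref{lem:embed} in this order. With $W=|S_t|^2$, the resulting point set satisfies
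\[ W^2\val(S_1)^t\le\opt(P)\le112\,W^2\val(S_1)^t. \]
Put $T=112\,W^2(K\ell)^t$. If $G$ has a clique of size $k$, then $\opt(P)\le T$. Otherwise,
\[
\opt(P)\geq W^2(K\ell)^t\Bigl(1+\frac1{8K}\Bigr)^{8K(g+7)}\geq2^{g+7}\,W^2(K\ell)^t>2^gT.
\]
The running time is polynomial in $N(2K\ell)^t$, where $K=O(k^2)$ and $\ell=O(\log N)$.
\end{proof}

We are now ready to prove the two theorems. It suffices to consider $d=2$. If $P$ is placed in a coordinate plane of $\R^d$, then every point has the same nearest neighbors as its projection onto this plane, so the reduced training sets stay the same.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that such an algorithm exists. We use it to decide whether a graph $G$ with $N$ vertices has a clique of size $k$. The cases excluded in Lemma~\ref{lem:base} are trivial. Put
\[ g=\Bigl\lfloor\frac{\log N}{k^2\log\log N}\Bigr\rfloor. \]
Suppose first that $g\geq1$. Then $k\le\log N$, and so $gk^2\log(k\log N)\le2\log N$. Lemma~\ref{lem:reduction} thus runs in time at most $N^c$ and produces an instance with $N\le n\le N^c$, for an absolute integer constant $c$. If also $\alpha(N)\geq2ck^2$, then the logarithm of the approximation factor is
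\[
\frac{\log n}{\alpha(n)\log\log n}\le\frac{c\log N}{\alpha(N)\log\log N}\le\frac{\log N}{2k^2\log\log N}\le g.
\]
The algorithm therefore returns at most $2^gT$ points if and only if $G$ has a clique of size $k$. This takes time $N^{O(1)}$, with an exponent independent of $k$.

In the remaining cases, $g=0$ or $\alpha(N)<2ck^2$. Then $N$ is bounded by a computable function of $k$, and we search for the clique exhaustively. Altogether the problem is decided in time $F(k)+N^{O(1)}$ for a computable $F$, so $\FPT=\Wone$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Suppose that such an algorithm exists. We use it to decide whether a graph with $q$ vertices is $3$-colorable, by way of the standard reduction to cliques. Let $k=\lceil(q/\log q)^{1/3}\rceil$. After adding fewer than $k$ isolated vertices, split the vertices into $k$ groups of size $\lceil q/k\rceil$. Let $G$ have one vertex for each group and each assignment of three colors to that group. Join two vertices of $G$ if they belong to different groups and together properly color the subgraph induced by these groups. Then $G$ has a clique of size $k$ if and only if the given graph is $3$-colorable. We may assume that $G$ has an edge.

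We have $N=k\,3^{\lceil q/k\rceil}$, so both $\log N$ and $k^2\log(k\log N)$ are $\Theta(q/k)$. Apply Lemma~\ref{lem:reduction} with a constant $g$ satisfying $2^g\geq\rho$. This takes time $2^{O(q/k)}$ and yields an instance with
\[ \log n=\Theta(q/k)\qquad\text{and}\qquad\sqrt{\log n/\log\log n}=\Theta(k). \]
The algorithm distinguishes $\opt(P)\le T$ from $\opt(P)>2^gT$ in time $n^{o(k)}=2^{o(q)}$. This contradicts ETH.
\end{proof}

\end{document}
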